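\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Single-sensor observer design for generic strongly coupled tanh networks, with noise gain polylogarithmic in the coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observer designs based on linear matrix inequalities (LMIs) deteriorate as the coupling strength $s$ of a Wilson--Cowan network grows, and can be infeasible with $n-1$ sensors for $n$ nodes. We show that one sensor is generically enough at strong coupling. Consider a network with $\tanh$ activation and a common leak rate, measured through any fixed linear combination of its states with no zero coefficient. For every coupling matrix outside a proper algebraic set, all sufficiently large $s$, and all known inputs bounded by a small multiple of $s$, the whole vector of nonlinear terms can be reconstructed with a noise gain independent of $s$. Injecting it gives a globally exponentially convergent observer whose dimension does not depend on $s$ and whose noise gain for the state is $O(s)$. If the model disturbance obeys the same bound as the input, a moving-horizon observer lowers this gain to $O((\log s)^n)$, at every level of measurement noise and along every trajectory in an attracting invariant box. If one sensor coefficient vanishes, every estimator has gain at least of order $s$ on an open set of networks. The constants depend on the network and are not explicit.
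\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A recording of neural activity usually mixes many populations into a few signals. Recovering the individual activities is an observer design problem, and for rate models of Wilson--Cowan type~\cite{WC} the plant is a Lur'e system: a linear leak in feedback with a sigmoid.

The usual design copies the plant, adds output injection, and certifies convergence by an LMI built on the slope bounds of the sigmoid~\cite{AK,FA,ZB}. It has been applied to neural mass models~\cite{Chong}, and sharp LMI conditions for contracting observers of recurrent networks are now available~\cite{Gokhale}.

These designs degrade when the coupling is strong. Annabi~\cite{Annabi} attributes this to a shortage of measurements. That paper reconstructs the coupling terms that appear in the derivative of the output and injects them through a second channel. On a network with six nodes and three sensors, the resulting gains are far smaller than the classical ones. Two questions remain. How many sensors does a strongly coupled network need? How fast must the amplification of noise grow with the coupling?

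We address both for networks with $\tanh$ activation and a common leak rate. The starting point is that, at large coupling strength $s$, the nonlinear terms obey a polynomial differential equation of their own, up to a small perturbation. The signal reconstructed in~\cite{Annabi} is a linear output of that equation. We prove that this one output generically determines all the nonlinear terms.

Fix a scalar sensor with no zero coefficient, for instance the network average. For every coupling matrix outside a proper algebraic set (Theorem~\ref{thm:generic}), all large $s$, and inputs below a small multiple of $s$, we obtain a global exponential observer of fixed dimension (Theorem~\ref{thm:observer}). If the disturbance is also below that multiple of $s$, a moving-horizon observer achieves
\[
  \limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le\gamma\,(\log s)^n(\bar\nu+\bar p)
\]
on an invariant box of radius proportional to $s$ (Theorem~\ref{thm:mhe}). Here $\bar\nu$ and $\bar p$ bound the noise and the disturbance. The network need not be contracting, and no dwell time or transversality is imposed on its threshold crossings. The constant $\gamma$ depends on the network, and in particular on $n$.

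Generic observability from one output goes back to Aeyels~\cite{Aeyels} and Takens~\cite{Takens}, and Joly~\cite{Joly} proved a version for coupled cell networks. Those theorems perturb the vector field or the output in a function space. They do not apply when the activation and the sensor are fixed, and they give no control as $s\to\infty$. Albertini and Sontag~\cite{AS} characterize when some input distinguishes two states of a recurrent network. In discrete time, Sun, Ching and Akutsu~\cite{Sun} construct particular binary threshold networks that are observable from one node. High-gain observers~\cite{GHO} and recent recurrent observers~\cite{Andrieu} assume differential observability. Applied to the state of our network, their constants would reflect the slope of the sigmoid, which is exponentially small in $s$ at saturated nodes. Noise amplification in network reconstruction is studied in~\cite{GBS} through a condition number. We know of no earlier bound on its growth with the coupling for a single sensor and arbitrary network size.

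Section~\ref{sec:problem} introduces the model and the structural assumption. Section~\ref{sec:generic} proves that the assumption is generic. Section~\ref{sec:observer} gives the combined observer. Section~\ref{sec:comparison} compares it with the LMI designs and shows that the input restriction cannot be dropped. Section~\ref{sec:noise} proves the polylogarithmic bound and two lower bounds, and Section~\ref{sec:conclusion} summarizes.

\section{Problem statement}
\label{sec:problem}

\paragraph{Notation.}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\circ$ for the entrywise product, $h^2=h\circ h$, and $\one$ for the vector of ones. We set $\Q=[-1,1]^n$, with $n\ge2$. Index sets used as subscripts select subvectors and submatrices. The map $\sat_R$ clips a number to $[-R,R]$. Suprema of measurable signals are essential suprema. The letter $\gamma$ denotes a constant that may change from line to line. It depends only on $(W,b,c)$ and on fixed design parameters, never on $s$ or on the signals.

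Consider the network
\begin{equation}
  \label{eq:system}
  \begin{cases}
    \dot x=-x+s\bigl(Wf(x)+b\bigr)+u(t)+p(t),\\
    y=c^\top x+\nu(t),
  \end{cases}
\end{equation}
where $x\in\R^n$, $y\in\R$, and $f=\tanh$ acts componentwise. The coupling strength $s\ge3$, the data $W,b,c$ and the input $u$ are known. The signals $u,p,\nu$ are measurable and bounded in norm by $\bar u,\bar p,\bar\nu$. The case $b=0$ is allowed, and a bias that does not scale with $s$ can be included in $u$.

Let $M=\|W\|+\|b\|+1$. When $\bar u+\bar p\le s$, the box $\mathcal K_s=\{\|x\|\le Ms\}$ is forward invariant and attracts all solutions. Given a constant $\varepsilon_0\in(0,\frac12]$, a trajectory is \emph{admissible} if it starts in $\mathcal K_s$ and $\bar u,\bar p\le\varepsilon_0s$. The measurement noise is not restricted.

The vector of rates $h=f(x)\in\Q$ satisfies
\begin{equation}
  \label{eq:rates}
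  \dot h=sF(h)+(\one-h^2)\circ(u+p-x),\qquad F(h):=(\one-h^2)\circ(Wh+b).
\end{equation}
Since $|\xi|\sech^2\xi\le1$, the last term of $\dot h$ is bounded by $\bar u+\bar p+1$. In the fast time $\theta=st$, with derivatives written as primes, we are led to the \emph{rate system}
\begin{equation}
  \label{eq:fast}
  h'=F(h),\qquad\text{with output }\ell^\top h,\qquad \ell:=W^\top c.
\end{equation}
Its output is the coupling term in $\dot y/s$, that is, the virtual measurement of~\cite{Annabi}. The equation itself is the boundary-layer equation familiar from gene networks with steep sigmoids~\cite{PK}. Its flow preserves $\Q$.

To treat finite and infinitesimal differences together, put $J(h,\tilde h)=\int_0^1DF(\tilde h+r(h-\tilde h))\,dr$ and consider the polynomial system
\begin{equation}
  \label{eq:secant}
  h'=F(h),\qquad\tilde h'=F(\tilde h),\qquad\eta'=J(h,\tilde h)\eta .
\end{equation}
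For a matrix $H$, a local solution is \emph{$H$-hidden} if
\begin{equation}
  \label{eq:hidden}
  \eta\ne0,\qquad h-\tilde h=\lambda\eta\ \text{ for a constant }\lambda,\qquad H\eta\equiv0 .
\end{equation}
The first two conditions propagate in time, because $h-\tilde h$ and $\eta$ solve the same linear equation. For $\lambda\ne0$, a hidden solution is a pair of distinct trajectories with the same output. For $\lambda=0$, it is an unobserved solution of the variational equation.

\begin{assumption}
  \label{ass:main}
  The data $(W,b,c)$ have the following two properties.
  \begin{enumerate}[(i)]
    \item System~\eqref{eq:secant} has no real $\ell^\top$-hidden solution with $h,\tilde h\in\Q$.
    \item If $q\in\Q$ and a nonempty set $S\subset\{1,\dots,n\}$ satisfy $(Wq+b)_S=0$ and $|q_j|=1$ for all $j\notin S$, then $W_{SS}$ is invertible and $\|q_S\|<1$.
  \end{enumerate}
\end{assumption}

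Part (ii) says that the equilibria of~\eqref{eq:fast} in $\Q$ are nondegenerate. Neither part involves $s$.

\medskip
\noindent\textbf{Observer design problem.}
An estimator is a causal map from $(y,u)$ to $\hat x$. It has \emph{noise gain} $G$ if $\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le G(\bar\nu+\bar p)$ along every admissible trajectory. We seek exponentially convergent estimators whose noise gain grows as slowly as possible with $s$.

\section{Reconstruction of the nonlinear terms from one sensor}
\label{sec:generic}

Let $\mathcal W$ be a linear space of real $n\times n$ matrices that contains the diagonal matrices. Examples are all matrices, the symmetric matrices, and the matrices supported on a given graph with self-loops.

\begin{theorem}[Genericity]
  \label{thm:generic}
  Fix $b\in\R^n$ and a vector $c\in\R^n$ with no zero entry. There is a nonzero polynomial on $\mathcal W$ outside whose zero set Assumption~\ref{ass:main} holds.
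\end{theorem}

We first solve the diagonal case explicitly. Compactness of $\Q$ would then cover nearby real matrices, but would say nothing about distant ones. Over the complex numbers, an open set of good matrices forces almost all matrices to be good, but the state space is no longer compact. The first lemma restores the compactness we need. In the three lemmas below, states and time are complex.

\begin{lemma}[Descent from infinity]
  \label{lem:descent}
  Let $W^0=\diag(w_1,\dots,w_n)$ with $w_j>0$. There are an open complex neighbourhood $\mathcal U$ of $(W^0,0)$ and a number $R_0$ with the following property. For $(W,b)\in\mathcal U$, every nonempty closed set $Z\subset\Cx^{2n}$ that is invariant under the local complex flow of $(F,F)$ contains a point of norm at most $R_0$.
\end{lemma}

\begin{proof}
  Substitute $h=R\zeta$ and use the time $\vartheta=R^2\theta$. Each copy of~\eqref{eq:fast} becomes
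  \[
    d\zeta/d\vartheta=(R^{-2}\one-\zeta^2)\circ(W\zeta+R^{-1}b).
  \]
  At $(W,b,R^{-1})=(W^0,0,0)$ its solutions are $\zeta_j(\vartheta)=\zeta_j(0)(1+2w_j\zeta_j(0)^2\vartheta)^{-1/2}$. For an initial pair $(\zeta,\tilde\zeta)$ of norm one, choose a ray from $0$ that avoids the at most $2n$ singular times. The pair tends to zero along this ray, so its norm is below $\frac12$ at the end of some finite segment.

  By continuous dependence, the same segment works for nearby initial pairs and nearby $(W,b,R^{-1})$. Cover the unit sphere by finitely many such neighbourhoods. This gives $\mathcal U$ and $R_0$ such that, for parameters in $\mathcal U$, every point of norm $R>R_0$ flows along some segment to a point of norm below $R/2$. A point of least norm in $Z$ therefore has norm at most $R_0$.
\end{proof}

Call $v\in\R^n$ \emph{separating} if $v^\top d\ne0$ for every nonzero $d\in\{0,\pm1,\pm2\}^n$.

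\begin{lemma}[Diagonal networks]
  \label{lem:diagonal}
  In any dimension, let $b=0$, let $W=\diag(w_j)$ have distinct positive entries, and let $v$ be separating. Then there is no complex $v^\top$-hidden solution.
\end{lemma}

\begin{proof}
  Suppose there is one. We have
  \[
    h_j(\theta)=h_j(0)\,\ee^{w_j\theta}\bigl(1+h_j(0)^2(\ee^{2w_j\theta}-1)\bigr)^{-1/2},
  \]
  and likewise for $\tilde h_j$. The radicands have countably many zeros. Choose a ray $\theta=r\ee^{\mathrm i\varphi}$ with $|\varphi|<\pi/2$ that avoids all of them. The solution continues analytically along the ray and still satisfies~\eqref{eq:hidden}.

  Each component of $h$ and $\tilde h$ either vanishes identically or tends to $\pm1$. Thus $h\to q$ and $\tilde h\to\tilde q$ with $q,\tilde q\in\{0,\pm1\}^n$. Since $v^\top(h-\tilde h)\equiv0$ and $v$ is separating, $q=\tilde q$.

  The matrix $J$ is diagonal, and $J_{jj}\to\beta_j:=w_j(1-3q_j^2)\in\{w_j,-2w_j\}$. The numbers $\beta_j$ are pairwise distinct. Whenever $\eta_j(0)\ne0$, we have $r^{-1}\log|\eta_j|\to\beta_j\cos\varphi$. All $v_j$ are nonzero, so one term of $v^\top\eta$ eventually dominates the others. This contradicts $v^\top\eta\equiv0$.
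\end{proof}

\begin{lemma}[From one matrix to almost all]
  \label{lem:spread}
  Let $H(W)$ be either the row $c^\top W$ or the matrix with the two rows $c^\top W$ and $c^\top$. Let $\mathcal U$ be as in Lemma~\ref{lem:descent}. Suppose that $W^1\in\mathcal W$, that $(W^1,0)\in\mathcal U$, and that the parameters $(W^1,0)$ admit no complex $H(W^1)$-hidden solution. Then, for each $b\in\R^n$, there is a nonzero polynomial on $\mathcal W$ outside whose zero set there is no $H(W)$-hidden solution.
\end{lemma}

\begin{proof}
  The identity $H\eta\equiv0$ means that all Lie derivatives of $H\eta$ along~\eqref{eq:secant} vanish at the initial point. So the initial data of hidden solutions are described by polynomial equations in $(W,b,h,\tilde h,\eta,\lambda)$, together with $\eta\ne0$. Normalize $\|\eta\|=1$, so that $|\lambda|=\|h-\tilde h\|$. It follows that the set of $(W,b,h,\tilde h)$ at which a hidden solution starts is closed. For fixed $(W,b)$, its section in $\Cx^{2n}$ is invariant under the flow.

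  Suppose parameters arbitrarily close to $(W^1,0)$ admitted hidden solutions. By Lemma~\ref{lem:descent}, these could be started in the ball of radius $R_0$. A limit would give a hidden solution at $(W^1,0)$. Hence a complex neighbourhood of $(W^1,0)$ admits none.

  Dividing $(W,b)$ by $\mu>0$ only rescales time and does not change $\ker H(W)$. For the given $b$ and large $\mu$, there is therefore no hidden solution when $W$ lies in a complex neighbourhood of $\mu W^1$.

  Let $\mathcal B$ be the set of matrices in the complexification of $\mathcal W$ that admit a hidden solution. By Chevalley's theorem~\cite{Mumford}, the projection of a constructible set, meaning a finite Boolean combination of complex algebraic sets, is constructible. So $\mathcal B$ is constructible. A constructible subset of a complex vector space either lies in a proper algebraic subset or contains the complement of one. In the second case it is dense, which we have excluded. Thus a nonzero complex polynomial vanishes on $\mathcal B$. Its squared modulus is the required polynomial on $\mathcal W$.
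\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
  Since no $c_j$ vanishes, we can choose distinct $w_j>0$ such that $(c_jw_j)_j$ is separating. Lemmas~\ref{lem:diagonal} and~\ref{lem:spread}, with $W^1=W^0$ and $H(W)=c^\top W$, give part (i).

  For part (ii), exclude the matrices with a vanishing principal minor. A violation then requires $|q_j|=1$ for some $j\in S$. Put $S'=S\setminus\{j\}$. The entries of $q$ outside $S'$ are signs. For each choice of them, $(Wq+b)_{S'}=0$ determines $q$ as a rational function of $W$ that does not involve $W_{jj}$. The remaining equation $(Wq+b)_j=0$ contains $W_{jj}$ with coefficient $\pm1$, so it does not hold identically on $\mathcal W$. There are finitely many choices of $S$, $j$ and the signs.
\end{proof}

\begin{remark}[Logistic activation]
  \label{rem:logistic}
  A network with activation $(1+\ee^{-\xi})^{-1}$, matrix $W_*$ and bias $b_*$ takes the form~\eqref{eq:system} after halving the state, with $W=W_*/4$ and $b=W\one+b_*/2$. By Theorem~\ref{thm:generic} and Fubini's theorem, almost every pair $(W_*,b_*)$ is covered. The special value $b_*=0$, used for the logistic simulations in~\cite{Annabi}, is not covered: part (ii) fails at $q=-\one$.
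\end{remark}

Let $\phi_1(h)=\ell^\top h$ and $\phi_{i+1}=D\phi_i\,F$. The reduction to finitely many derivatives in the next result is the classical argument for polynomial systems~\cite{Inouye}.

\begin{proposition}[Decoder]
  \label{prop:decoder}
  Under Assumption~\ref{ass:main}(i), there are an integer $N$ and a Lipschitz map $\Psi:\R^N\to\Q$ such that $\Phi=(\phi_1,\dots,\phi_N)$ satisfies $\Psi(\Phi(h))=h$ on $\Q$.
\end{proposition}

\begin{proof}
  Consider the ideal generated by all $\phi_i(h)-\phi_i(\tilde h)$ and the ideal generated by all $D\phi_i(h)\eta$. By Hilbert's basis theorem, both are generated by their terms with $i\le N$, for some $N$. If $\Phi(h)=\Phi(\tilde h)$ with $h\ne\tilde h$ in $\Q$, analyticity gives a hidden solution with $\lambda=1$. If $D\Phi(h)\eta=0$ with $h\in\Q$ and $\eta\ne0$, it gives one with $\lambda=0$.

  So $\Phi$ is an injective immersion on the compact set $\Q$, and $\|h-\tilde h\|\le\gamma\|\Phi(h)-\Phi(\tilde h)\|$ there. With this $\gamma$, McShane's formula~\cite{McShane}
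  \[
    \Psi_j(z)=\sat_1\Bigl(\min_{h\in\Q}\bigl\{h_j+\gamma\|z-\Phi(h)\|\bigr\}\Bigr)
  \]
  defines the required map.
\end{proof}

\section{Combined observer and convergence theorem}
\label{sec:observer}

The leak term in~\eqref{eq:rates} is not a Lipschitz function of $h$ near the faces of $\Q$. We split it into a part read from $h$ and a tail read from $x$. Define, componentwise,
\[
  \chi(r)=(1-r^2)\sat_{\log s}(\artanh r),\qquad
  \psi(\xi)=(\xi-\sat_{\log s}\xi)\sech^2\xi ,
\]
with $\chi(\pm1)=0$. Then~\eqref{eq:rates} reads
\begin{equation}
  \label{eq:split}
  \dot h=sF(h)+g(h,x,u+p),\qquad g(h,x,v):=(\one-h^2)\circ v-\chi(h)-\psi(x).
\end{equation}
Both $\chi$ and $\psi$ are bounded by $1$, and $\chi$ has Lipschitz constant at most $2\log s+1$. At $|\xi|=\log s+r$ with $r>0$, the slope of $\psi$ is at most $4s^{-2}\ee^{-2r}(1+2r)\le4s^{-2}$ in modulus. Hence, for $h,\tilde h\in\Q$ and arbitrary other arguments, $\|g(h,x,v)\|\le\|v\|+2$ and
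\begin{equation}
  \label{eq:glip}
  \|g(h,x,v)-g(\tilde h,\tilde x,\tilde v)\|
  \le(2\|v\|+2\log s+1)\|h-\tilde h\|+4s^{-2}\|x-\tilde x\|+\|v-\tilde v\| .
\end{equation}

Fix a Hurwitz polynomial $\lambda^{N+1}+k_0\lambda^N+\dots+k_N$. For a parameter $L\ge1$, the observer is
\begin{equation}
  \label{eq:observer}
  \begin{cases}
    \dot{\hat z}_0=s(\hat z_1+c^\top b)-\hat z_0+c^\top u+sLk_0(y-\hat z_0),\\[2pt]
    \dot{\hat z}_i=s\hat z_{i+1}+D\phi_i(\hat h)\,g(\hat h,\hat x,u)+sL^{i+1}k_i(y-\hat z_0),\qquad i=1,\dots,N,\\[2pt]
    \dot{\hat x}=-\hat x+s(W\hat h+b)+u,
  \end{cases}
\end{equation}
where $\hat h=\Psi(\hat z_1,\dots,\hat z_N)$ and $\hat z_{N+1}$ stands for $\phi_{N+1}(\hat h)$. Its right-hand side is globally Lipschitz in the state. Its dimension $n+N+1$ does not depend on $s$.

\subsection{Design steps}
\begin{enumerate}
  \item The first two lines form a high-gain observer~\cite{GHO} for $z=(c^\top x,\Phi(h))$. Its gains are constant in the fast time.
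  \item The decoder turns $\hat z$ into a virtual measurement $\hat h$ of the whole vector $f(x)$.
  \item The last line is a copy of the plant corrected by $-sW(f(\hat x)-\hat h)$. This is the nonlinear injection of~\cite{Annabi}, which can now cancel the entire coupling.
\end{enumerate}

\begin{theorem}[Combined observer]
  \label{thm:observer}
  Under Assumption~\ref{ass:main}(i), there are positive constants $L,\varepsilon_0,s_0,\gamma$ with the following property. Let $s\ge s_0$ and $\bar u\le\varepsilon_0s$. For all initial conditions, all bounded $p$ and $\nu$, and all $t\ge0$,
  \begin{align}
    \|\hat h(t)-f(x(t))\|&\le\gamma\bigl(\ee^{-t/2}E_0+\bar\nu+\bar p/s\bigr),\label{eq:hbound}\\
    \|\hat x(t)-x(t)\|&\le\gamma\bigl(\ee^{-t/2}E_0+s\bar\nu+\bar p\bigr),\label{eq:xbound}
  \end{align}
  where $E_0=\|\hat x(0)-x(0)\|+\|\hat z(0)-z(0)\|$.
\end{theorem}

\begin{proof}
  By~\eqref{eq:system} and~\eqref{eq:split}, the vector $z$ satisfies the first two lines of~\eqref{eq:observer} without the correction terms and with $(\hat h,\hat x,u)$ replaced by $(h,x,u+p)$. Put $e=\hat x-x$ and $\zeta_i=L^{-i}(\hat z_i-z_i)$ for $0\le i\le N$. Then
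  \[
    \dot\zeta=sLA_0\zeta+\rho_1+\rho_2 .
  \]
  Here $A_0$ is the Hurwitz companion matrix of the $k_i$. The only nonzero entry of $\rho_1$ is its last one, $sL^{-N}(\phi_{N+1}(\hat h)-\phi_{N+1}(h))$, and $\rho_2$ collects the remaining terms.

  Proposition~\ref{prop:decoder} gives $\|\hat h-h\|\le\gamma L^N\|\zeta\|$. So $\|\rho_1\|\le\gamma s\|\zeta\|$, with a constant independent of $L$. Let $A_0^\top P_0+P_0A_0=-I$ and $\mathcal V=(\zeta^\top P_0\zeta)^{1/2}$. Fix $L$ so large that $sLA_0\zeta+\rho_1$ contributes at most $-3s\mathcal V$ to $\dot{\mathcal V}$. With $L$ fixed, the bound on $g$ and~\eqref{eq:glip} give
  \[
    \|\rho_2\|\le\gamma\bigl((\bar u+\log s)\mathcal V+s\bar\nu+\bar p+s^{-2}\|e\|\bigr).
  \]
  For small $\varepsilon_0$ and large $s_0$, we obtain, almost everywhere,
  \begin{equation}
    \label{eq:V}
    \dot{\mathcal V}\le-2s\mathcal V+\gamma\bigl(s\bar\nu+\bar p+s^{-2}\|e\|\bigr).
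  \end{equation}

  Next, $\dot e=-e+sW(\hat h-h)-p$, so $\frac{d}{dt}\|e\|\le-\|e\|+\gamma_*s\mathcal V+\bar p$ for a fixed $\gamma_*>0$. For large $s_0$, the function $U=\|e\|+\gamma_*\mathcal V$ therefore satisfies
  \[
    \dot U\le-\tfrac12U+\gamma(s\bar\nu+\bar p).
  \]
  Integration gives~\eqref{eq:xbound}. Substituting~\eqref{eq:xbound} in~\eqref{eq:V} and integrating again gives~\eqref{eq:hbound}.
\end{proof}

The error is linear in $\bar\nu$, whereas the sliding-mode reconstruction of~\cite{Annabi} contributes a term in $\bar\nu^{1/2}$. The construction also works when a single node is measured.

\begin{proposition}[Direct measurement of one node]
  \label{prop:node}
  Let $y=x_1+\nu$ and fix $b$. For every $W\in\R^{n\times n}$ outside a proper algebraic set, there is an observer, of dimension independent of $s$, that satisfies the conclusion of Theorem~\ref{thm:observer} under the same restrictions on $s$ and $\bar u$.
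\end{proposition}

\begin{proof}
  Here $c$ is the first unit vector. The rate $h_1$ is available as a second output, since $|f(y)-h_1|\le\bar\nu$. Let $H(W)$ have rows $c^\top W$ and $c^\top$. Take $W^0$ diagonal with distinct positive entries, and $v=(0,v_2,\dots,v_n)$ with $(v_2,\dots,v_n)$ separating. Put $W^1=W^0+\epsilon\,cv^\top$, with $\epsilon>0$ so small that $(W^1,0)\in\mathcal U$.

  An $H(W^1)$-hidden solution has $\eta_1\equiv0$ and $v^\top\eta\equiv0$. Its components $2,\dots,n$ then form a hidden solution of a diagonal network, which Lemma~\ref{lem:diagonal} forbids. By Lemma~\ref{lem:spread}, there is no $H(W)$-hidden solution for $W$ outside a proper algebraic set.

  Append to $\Phi$ the functions $\varphi_0(h)=h_1$ and $\varphi_{i+1}=D\varphi_i\,F$, up to index $N$. The proof of Proposition~\ref{prop:decoder} applies to the enlarged map. Add to~\eqref{eq:observer} the chain
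  \[
    \dot{\hat w}_i=s\hat w_{i+1}+D\varphi_i(\hat h)\,g(\hat h,\hat x,u)+sL^{i+1}k_i\bigl(f(y)-\hat w_0\bigr),\qquad i=0,\dots,N,
  \]
  with $\hat w_{N+1}=\varphi_{N+1}(\hat h)$, and decode $\hat h$ from both chains. The proof of Theorem~\ref{thm:observer} applies with $\diag(A_0,A_0)$ in place of $A_0$ and with both chains included in $E_0$.
\end{proof}

\section{Comparison with the Lur'e-type LMIs}
\label{sec:comparison}

For the network~\eqref{eq:system} with output matrix $C$ and slope bound $1$, the design of~\cite{Annabi} seeks $P\succ0$, a diagonal $\Lambda\succ0$, a rate $\alpha>0$ and matrices $K,K',E$ such that
\begin{equation}
  \label{eq:LMI}
  \mathcal M=\begin{pmatrix}
    -\He\{P(I-K'C+KC)\}+\alpha I&sP(I-K'C)W+(I-EC)^\top\Lambda\\
    *&-2\Lambda
  \end{pmatrix}\preceq0,
\end{equation}
where $\He\{X\}=X+X^\top$ and $\mathcal M$ is symmetric. The classical LMI is the case $K'=0$. Throughout the rest of the paper, put $\mu=4\|b\|+4$.

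\begin{proposition}[Infeasibility and large inputs]
  \label{prop:LMI}
  Suppose $\ker C$ contains a vector with no zero entry. For all $W$ in a neighbourhood of $\mu I$, the following hold.
  \begin{enumerate}[(i)]
    \item The inequality~\eqref{eq:LMI} is infeasible for every $s\ge3$.
    \item For all large $s$, some constant input with $\|u\|\le Ms$ produces two distinct equilibria with the same output $Cx$, with $p=0$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $v$ be such a vector, with $\|v\|=1$, and put $\delta=W^{-1}v/s$. For $W$ near $\mu I$ we have $0<\delta_j/v_j<\frac12$ for all $j$. Since $Cv=0$ and $sW\delta=v$,
  \[
    \begin{pmatrix}v\\\delta\end{pmatrix}^{\!\top}\mathcal M\begin{pmatrix}v\\\delta\end{pmatrix}
    =\alpha\,v^\top v+2\delta^\top\Lambda(v-\delta)>0 .
  \]
  This proves (i).

  As $\xi$ varies, the quotient $(\tanh(\xi+v_j)-\tanh\xi)/v_j$ takes every value in $(0,\frac12)$. So there is an $x$ with $f(x+v)-f(x)=\delta$. The quotient decays exponentially in $|\xi|$, so $\|x\|=O(\log s)$. The input $u=x-s(Wf(x)+b)$ makes both $x$ and $x+v$ equilibria, and $\|u\|\le Ms$ for large $s$.
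\end{proof}

The hypothesis holds for almost every $C$ with $n-1$ rows, and for $C=c^\top$ when $c$ has no zero entry. Almost every matrix in the neighbourhood above nevertheless has a one-sensor observer for large $s$ and $\bar u\le\varepsilon_0s$, by Theorems~\ref{thm:generic} and~\ref{thm:observer}. Part (ii) explains the difference. The LMI certifies convergence for inputs of every size, and for this network some inputs of size $Ms$ make estimation impossible. In particular, the restriction $\bar u\le\varepsilon_0s$ has the correct order in $s$.

\section{Stability under noise and model disturbances}
\label{sec:noise}

The factor $s$ in~\eqref{eq:xbound} comes from integrating the error of $\hat h$ through the matrix $sW$. When the sensor has no zero coefficient, almost all of this loss is avoidable.

\begin{proposition}[Incremental estimate]
  \label{prop:incremental}
  Under Assumption~\ref{ass:main}, there are positive constants $\varepsilon_0,s_0,\gamma$ with the following property. Let $s\ge s_0$ and $G_s=\gamma(\log s)^n$. Any two admissible trajectories $x,\tilde x$ on $[0,2]$, with the same input and with disturbances $p,\tilde p$, satisfy
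  \begin{equation}
    \label{eq:incremental}
    \|x(2)-\tilde x(2)\|\le\tfrac14\|x(0)-\tilde x(0)\|+G_s\Bigl(\sup_{[0,2]}|c^\top(x-\tilde x)|+\sup_{[0,2]}\|p-\tilde p\|\Bigr).
  \end{equation}
\end{proposition}

We prove this below. It yields an observer by the standard moving-horizon argument~\cite{RMD}. Set $\hat x(t)=0$ for $t<2$. For $t\ge2$, minimize
\begin{equation}
  \label{eq:cost}
  \mathcal J=\tfrac14\|\xi(t-2)-\hat x(t-2)\|+G_s\Bigl(\sup_{[t-2,t]}|y-c^\top\xi|+\sup_{[t-2,t]}\|\pi\|\Bigr)
\end{equation}
over the admissible trajectories $\xi$ on $[t-2,t]$ with input $u$ and disturbance $\pi$, and set $\hat x(t)=\xi(t)$. A minimizer exists: the pairs $(\xi(t-2),\pi)$ form a compact set when $\pi$ carries the weak-$*$ topology, $\xi$ depends continuously on them, and $\mathcal J$ is lower semicontinuous. The observer does not use the values of $\bar\nu$ and $\bar p$.

\begin{theorem}[Polylogarithmic noise gain]
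  \label{thm:mhe}
  Suppose Assumption~\ref{ass:main} holds, as it does for every $b$, every $c$ with no zero entry, and every $W\in\mathcal W$ outside a proper algebraic set depending on $(b,c)$. There are positive constants $\varepsilon_0,s_0,\gamma$ such that, for $s\ge s_0$, every admissible trajectory and every bounded $\nu$, the observer~\eqref{eq:cost} satisfies
  \[
    \|\hat x(t)-x(t)\|\le2^{-\lfloor t/2\rfloor}Ms+\gamma(\log s)^n(\bar\nu+\bar p),\qquad t\ge0 .
  \]
\end{theorem}

\begin{proof}
  The true trajectory is a competitor in~\eqref{eq:cost}. Its cost is at most
  \[
    \mathcal J_0=\tfrac14\|\hat x(t-2)-x(t-2)\|+G_s(\bar\nu+\bar p).
  \]
  Apply~\eqref{eq:incremental} to the true trajectory and a minimizer. By the triangle inequality, the right-hand side is at most the sum of their costs. Hence $\|\hat x(t)-x(t)\|\le2\mathcal J_0$. Iterating from $[0,2)$, where the error is at most $Ms$, gives the result with gain $4G_s$.
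\end{proof}

\subsection{Three local estimates}

Let $x,\tilde x$ be as in Proposition~\ref{prop:incremental}. Until the end of its proof, write $e=x-\tilde x$, $h=f(x)$, $\tilde h=f(\tilde x)$, $\delta=h-\tilde h$, and
\[
  \omega=\sup|c^\top e|+\sup\|p-\tilde p\|+s^{-1}\sup\|e\|,
\]
with suprema over $[0,2]$.

\begin{lemma}[Pointwise agreement of the rates]
  \label{lem:pointwise}
  For small $\varepsilon_0$ and large $s_0$, we have $\|\delta(t)\|\le\gamma\omega$ on $[0,2]$.
\end{lemma}

\begin{proof}
  Otherwise, for each large $k$, there are a pair of trajectories with $s\ge k$ and $\varepsilon_0=1/k$, and an interval of length one in the fast time $\theta$, on which $\lambda_k:=\max\|\delta\|>k\omega$. Shift this interval to $[0,1]$ and put $\eta_k=\delta/\lambda_k$. By~\eqref{eq:split} and~\eqref{eq:glip},
  \[
    h'=F(h)+o(1),\qquad\tilde h'=F(\tilde h)+o(1),\qquad\eta_k'=J(h,\tilde h)\eta_k+o(1),
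  \]
  uniformly as $k\to\infty$. Moreover $(c^\top e)'=\ell^\top\delta+s^{-1}c^\top(p-\tilde p-e)$, so $|\int_0^\theta\ell^\top\eta_k|\le\gamma/k$ for $\theta\in[0,1]$.

  By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a solution of~\eqref{eq:secant} with $h,\tilde h\in\Q$, and we may assume $\lambda_k\to\lambda\in[0,2]$. The limit has $\max\|\eta\|=1$, $h-\tilde h=\lambda\eta$ and $\ell^\top\eta\equiv0$. This contradicts Assumption~\ref{ass:main}(i).
\end{proof}

We now remove the leak. Set $X=\ee^tx$, $\tilde X=\ee^t\tilde x$, $Y=X-\tilde X$, and use the time $\tau=s\ee^t\in I_0:=[s,s\ee^2]$. Then
\begin{equation}
  \label{eq:leakfree}
  \frac{dX}{d\tau}=Wh+b+\frac{u+p}{s},\qquad\frac{dY}{d\tau}=W\delta+\frac{p-\tilde p}{s}.
\end{equation}
Thus $X$ and $\tilde X$ are $M$-Lipschitz. Also $1\le\ee^t\le8$, $|I_0|\le7s$ and $|c^\top Y|\le8\omega$. Let $\langle\cdot\rangle_I$ denote the mean with respect to $\tau$ over an interval $I\subset I_0$, and let $\osc_IY$ be the diameter of $Y(I)$.

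Lemma~\ref{lem:pointwise} says nothing when $\omega$ is large. The next lemma covers that case. It uses the relay limit of the network~\cite{Filippov}, together with the idea, familiar for hybrid systems~\cite{Vidal}, of reading the mode from the derivative of the output.

\begin{lemma}[Agreement of the mean rates]
  \label{lem:mean}
  For each $\varepsilon>0$ there is $T\ge1$ such that, for small $\varepsilon_0$, every interval $I\subset I_0$ with $|I|\ge T(1+\omega)$ satisfies $\|\langle\delta\rangle_I\|\le\varepsilon$.
\end{lemma}

\begin{proof}
  Otherwise there are pairs of trajectories with $\varepsilon_0=1/k$, and intervals $I_k$ with $|I_k|\ge k(1+\omega)$ and $\|\langle\delta\rangle_{I_k}\|>\varepsilon$. Parametrize $I_k$ affinely by $\sigma\in[0,1]$. Let $h_k,\tilde h_k$ be the rates, and put $Z_k=X/|I_k|$ and $\tilde Z_k=\tilde X/|I_k|$. Then $dZ_k/d\sigma=Wh_k+b+O(1/k)$.

  Pass to a subsequence along which $h_k$ and $\tilde h_k$ converge weakly-$*$ to $\Q$-valued functions $q$ and $\tilde q$. We may also assume that the $j$th component of $Z_k$ converges uniformly, either to $\pm\infty$ or to a Lipschitz function with derivative $(Wq+b)_j$. Where this limit is nonzero, the $j$th component of $h_k$ tends pointwise to its sign, because $|I_k|\to\infty$. So $|q_j|=1$ almost everywhere on that set. A Lipschitz function has zero derivative almost everywhere on its zero set, so $(Wq+b)_j=0$ almost everywhere on the rest. Hence $F(q(\sigma))=0$ for almost every $\sigma$. The same argument gives $F(\tilde q(\sigma))=0$.

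  Finally, $|c^\top(Z_k-\tilde Z_k)|\le8/k$, so $\ell^\top(q-\tilde q)=0$ almost everywhere. Two distinct zeros of $F$ in $\Q$ with the same output would form a constant hidden solution. Therefore $q=\tilde q$ almost everywhere, and $\langle\delta\rangle_{I_k}\to0$ along the subsequence. This is a contradiction.
\end{proof}

By Assumption~\ref{ass:main}(ii) and compactness, there is $\kappa\in(0,1)$ such that, for $q\in\Q$ and nonempty $S$,
\begin{equation}
  \label{eq:kappa}
  \left.
  \begin{aligned}
    &\|(Wq+b)_S\|\le\kappa,\\
    &|q_j|\ge1-\kappa\ \text{ for }j\notin S
  \end{aligned}
  \right\}
  \ \Longrightarrow\ W_{SS}\text{ is invertible and }\|q_S\|\le1-\kappa .
\end{equation}
Indeed, counterexamples with $\kappa\to0$ would accumulate at a violation of part (ii). Fix $T$ from Lemma~\ref{lem:mean} with $\varepsilon=\kappa/(4M)$, and take $\varepsilon_0\le\kappa/4$. Our goal is the bound
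\begin{equation}
  \label{eq:goal}
  \osc_{I_0}Y\le\gamma\,\omega(\log s)^n .
\end{equation}
If $T(1+\omega)>s\ge2T$, then $\osc_{I_0}Y\le14Ms\le28MT\omega$, and~\eqref{eq:goal} holds. We may therefore assume that $T(1+\omega)\le s$. Put
\[
  d_j=\min(|X_j|,|\tilde X_j|),\qquad\gamma_1=MT+8 .
\]

\begin{lemma}[Unsaturated nodes are accurately known]
  \label{lem:lock}
  For every node $j$, the following hold.
  \begin{enumerate}[(i)]
    \item If $d_j(\tau)>\gamma_1(1+\omega)$, then $X_j(\tau)$ and $\tilde X_j(\tau)$ have the same sign.
    \item If $|\langle h_j\rangle_I|\le1-\kappa$ and $|\langle\tilde h_j\rangle_I|\le1-\kappa$, then $|Y_j|\le\gamma\omega$ at some point of $I$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Suppose the signs differ, say $X_j(\tau)>0>\tilde X_j(\tau)$. Take a subinterval of $I_0$ of length $T(1+\omega)$ that contains $\tau$. On it $X_j\ge8$ and $\tilde X_j\le-8$, so $\delta_j\ge2\tanh1>1$. This contradicts Lemma~\ref{lem:mean}.

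  (ii) We may assume that $e_j$ has no zero in $I$. Let $\gamma_0=\artanh(1-\kappa)$. Suppose $|x_j+\tilde x_j|>2\gamma_0$ throughout $I$. Then the sum and the difference of $x_j$ and $\tilde x_j$ both have constant sign. So one of $x_j,\tilde x_j$ stays above $\gamma_0$, or stays below $-\gamma_0$, on all of $I$. This contradicts the hypothesis on the means.

  Thus $|x_j+\tilde x_j|\le2\gamma_0$ at some point. By (i), both $|x_j|$ and $|\tilde x_j|$ are at most $2\gamma_0+\gamma_1(1+\omega)$ there. If $\omega\ge1$, this gives $|e_j|\le\gamma\omega$. If $\omega<1$, both numbers lie in a fixed compact interval, so $|e_j|\le\gamma|\delta_j|\le\gamma\omega$ by Lemma~\ref{lem:pointwise}. In both cases we conclude with $|Y_j|\le8|e_j|$.
\end{proof}

\subsection{Proof of the incremental estimate}

A trajectory can cross the thresholds very often, and each crossing can change $Y$. We show that these changes cannot accumulate. Either the trajectory passes through only logarithmically many simpler stages, or it keeps returning to the same scale. In the second case Lemma~\ref{lem:lock} applies to every node involved.

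\begin{proof}[Proof of Proposition~\ref{prop:incremental}]
  Let $r_0=2\gamma_1(1+\omega)\log s$. Call node $j$ \emph{frozen} on an interval $I$ if $d_j>r_0/2$ throughout $I$. By Lemma~\ref{lem:lock}(i), $x_j$ and $\tilde x_j$ then have the same constant sign, and their moduli are at least $\log s$. Hence
  \[
    |\delta_j|\le4s^{-2}|e_j|\le4\omega/s\quad\text{on }I.
  \]
  For large $s$, the means of $h_j$ and $\tilde h_j$ over any subinterval of $I$ have modulus at least $1-\kappa$.

  Suppose all nodes outside a set $S$ are frozen on $I$. Integrating~\eqref{eq:leakfree} gives, for $\tau',\tau''\in I$,
  \begin{equation}
    \label{eq:span}
    \Bigl\|Y(\tau'')-Y(\tau')-\sum_{j\in S}a_jW_{\cdot j}\Bigr\|\le\gamma\omega,\qquad a_j=\int_{\tau'}^{\tau''}\delta_j\,d\tau ,
  \end{equation}
  where $W_{\cdot j}$ is the $j$th column of $W$. We prove by induction on $k=|S|\ge1$ that, for every such $S$ and compact interval $I\subset I_0$,
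  \begin{equation}
    \label{eq:induction}
    \osc_IY\le\gamma\,\omega(\log s)^k .
  \end{equation}

  \emph{Step 1: one node.}
  Every $\ell_j$ is nonzero. Indeed, $DF(\one)$ is diagonal, so $\ell_j=0$ would give a hidden solution with $h=\tilde h=\one$ and $\eta$ along the $j$th axis. For $S=\{j\}$, apply $c^\top$ in~\eqref{eq:span}. Since $|c^\top Y|\le8\omega$, we get $|\ell_ja_j|\le\gamma\omega$. This proves~\eqref{eq:induction} for $k=1$.

  \emph{Step 2: a partition.}
  Let $k\ge2$ and $r(\tau)=\max\{r_0,\max_{j\in S}d_j(\tau)\}$. Starting at the left end $\tau_0$ of $I$, set
  \[
    \tau_{i+1}=\tau_i+\frac{r(\tau_i)}{2M},
  \]
  and truncate the last piece at the right end of $I$.

  If $r(\tau_i)>r_0$, some $j\in S$ satisfies $d_j\ge r(\tau_i)/2>r_0/2$ on the piece starting at $\tau_i$. That node is frozen there, so the induction hypothesis applies to the piece. If $r(\tau_i)=r_0$, we use $\|dY/d\tau\|\le\gamma\min(1,\omega)$, which follows from~\eqref{eq:leakfree} and Lemma~\ref{lem:pointwise}. The oscillation on the piece is then at most $\gamma r_0\min(1,\omega)\le\gamma\omega\log s$. In both cases, the oscillation of $Y$ on one piece is at most
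  \[
    \Omega:=\gamma\,\omega(\log s)^{k-1}.
  \]

  \emph{Step 3: recurrence.}
  Label each left endpoint $\tau_i$ by the pair
  \[
    \bigl(\lfloor\log_2r(\tau_i)\rfloor,\ \{j\in S:|X_j(\tau_i)|\le|\tilde X_j(\tau_i)|\}\bigr).
  \]
  Since $1\le r\le\gamma s\log s$, there are at most $\gamma\log s$ labels. Put $m_0=\lceil4MT+32M/\kappa\rceil$. There is an integer $m\le\gamma\log s$ such that, among any $m$ consecutive pieces, at least $m_0+1$ left endpoints share a label.

  Consider such a block of $m$ pieces. Let $I'$ be the interval between the first and the last of these endpoints, and let $\beta$ be the first entry of their label. Then $I'$ contains at least $m_0$ complete pieces of length at least $2^\beta/(2M)$, so
  \[
    |I'|\ge\frac{m_02^\beta}{2M}\ge T2^{\beta+1}\ge Tr_0\ge T(1+\omega).
  \]
  Fix $j\in S$. Because the labels agree, one and the same of the two functions $X_j,\tilde X_j$ has modulus at most $2^{\beta+1}$ at both ends of $I'$. Its mean derivative on $I'$ has modulus at most $2^{\beta+2}/|I'|\le8M/m_0\le\kappa/4$.

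  In~\eqref{eq:leakfree}, the input and the disturbance contribute at most $2\varepsilon_0\le\kappa/2$. Lemma~\ref{lem:mean} gives $\|W\langle\delta\rangle_{I'}\|\le\kappa/4$. Therefore
  \[
    \|(W\langle h\rangle_{I'}+b)_S\|\le\kappa,\qquad\|(W\langle\tilde h\rangle_{I'}+b)_S\|\le\kappa .
  \]
  The nodes outside $S$ are frozen, so~\eqref{eq:kappa} applies to both means. It follows that $W_{SS}$ is invertible and that Lemma~\ref{lem:lock}(ii) applies on $I'$ to every $j\in S$. So each $j\in S$ satisfies $|Y_j|\le\gamma\omega$ somewhere in the block.

  \emph{Step 4: end of the induction.}
  If $I$ has fewer than $m$ pieces, then $\osc_IY\le m\Omega$, which is~\eqref{eq:induction}. Otherwise every point of $I$ lies in a block of $m$ consecutive pieces. Steps 2 and 3 then give
  \[
    \|Y_S\|\le\gamma\omega+m\Omega\qquad\text{throughout }I,
  \]
  and $W_{SS}$ is invertible. The rows of~\eqref{eq:span} indexed by $S$ yield $\|a_S\|\le\gamma(\omega+m\Omega)$. Substituting this back in~\eqref{eq:span} proves~\eqref{eq:induction}.

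  \emph{Step 5: absorption.}
  Taking $S=\{1,\dots,n\}$ and $I=I_0$ gives~\eqref{eq:goal}. Let $\omega_0=\sup|c^\top e|+\sup\|p-\tilde p\|$. Since $Y$ starts at $e(0)$ and $\|e\|\le\|Y\|$,
  \[
    \sup\|Y\|\le\|e(0)\|+\gamma(\log s)^n\bigl(\omega_0+s^{-1}\sup\|Y\|\bigr).
  \]
  Choose $s_0$ so that $\gamma(\log s)^n/s\le\frac13$ for $s\ge s_0$. Then
  \[
    \|e(2)\|\le\ee^{-2}\sup\|Y\|\le\tfrac32\ee^{-2}\bigl(\|e(0)\|+\gamma(\log s)^n\omega_0\bigr).
  \]
  Since $\frac32\ee^{-2}<\frac14$, this is~\eqref{eq:incremental}.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}[Limits for every estimator]
  \label{prop:lower}
  Fix $b$, $c$ and $\varepsilon_0\in(0,\frac12]$. For every $W$ in a neighbourhood of $\mu I$ and all large $s$, any noise gain $G$ of any estimator satisfies $G\ge\frac12$. If $c$ has a zero entry, then
  \[
    G\ge\frac{s}{1+\sum_j|c_j|}.
  \]
\end{proposition}

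\begin{proof}
  Take $u=0$. A point $x$ is an equilibrium for the constant disturbance $p(x)=x-s(Wf(x)+b)$. If two such equilibria produce the same measurement, any estimator has limiting error at least half their distance on one of them.

  For the first bound, choose $v$ with $\|v\|=1$ and $c^\top v=0$, and put $x^\pm=s(W\one+b)\pm v$. For $W$ near $\mu I$, all entries of $W\one+b$ exceed $1$. Hence $p(x^\pm)=\pm v+O(s\ee^{-2s})$, which has norm at most $2$ for large $s$. The two points lie in $\mathcal K_s$, are at distance $2$, and have the same output with $\nu=0$.

  For the second bound, assume $c_n=0$. Define $q^\pm$ by $q_n^\pm=\pm1$ and $(Wq^\pm+b)_j=0$ for $j<n$. For $W$ near $\mu I$, we have $|q_j^\pm|<\frac12$ for $j<n$ and $\pm(Wq^\pm+b)_n>1$. Put
  \[
    x_j^\pm=\artanh q_j^\pm\quad(j<n),\qquad x_n^\pm=s(Wq^\pm+b)_n .
  \]
  Then $\|f(x^\pm)-q^\pm\|\le2\ee^{-2s}$, so $\|p(x^\pm)\|\le\artanh\frac12+O(s\ee^{-2s})\le1$ for large $s$. The noises $\nu^\pm=-c^\top x^\pm$ are bounded by $\sum_j|c_j|$ and make both measurements zero. The two points lie in $\mathcal K_s$ and are more than $2s$ apart.
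\end{proof}

So Theorem~\ref{thm:mhe} is optimal up to its logarithmic factor on an open set of networks. Together with Proposition~\ref{prop:lower}, it characterizes the good sensors: a scalar sensor $c$ allows a noise gain polylogarithmic in $s$ for almost every $W$ if and only if $c$ has no zero entry. For a single measured node, the order $s$ given by Proposition~\ref{prop:node} cannot be improved on an open set of networks.

\section{Conclusion}
\label{sec:conclusion}

We have studied $\tanh$ networks with a common leak rate, at large coupling $s$ and with inputs below a small multiple of $s$. The results are:
\begin{enumerate}[(i)]
  \item for a fixed scalar sensor with no zero coefficient and a generic coupling matrix, all nonlinear terms can be reconstructed with a noise gain independent of $s$, and injecting them gives a global exponential observer of fixed dimension (Theorems~\ref{thm:generic} and~\ref{thm:observer});
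  \item for the same networks, a moving-horizon observer has noise gain $O((\log s)^n)$ along all admissible trajectories (Theorem~\ref{thm:mhe});
  \item one measured node also suffices for a generic full matrix, with noise gain $O(s)$, and a sensor that misses a node forces a gain of at least that order on an open set of networks (Propositions~\ref{prop:node} and~\ref{prop:lower});
  \item the LMI designs can be infeasible on these networks with $n-1$ sensors, and inputs of size $Ms$ can make estimation impossible (Proposition~\ref{prop:LMI}).
\end{enumerate}

The constants $N,\varepsilon_0,s_0,\gamma$ come from algebraic and compactness arguments, and we have not bounded their dependence on $n$. The observer~\eqref{eq:cost} stores a window of data and solves a nonconvex problem. It remains open whether an observer of fixed dimension attains its gain, whether the logarithms can be removed, and whether the results extend to unequal leak rates.

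\end{document}
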